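# Weakly acyclic diagrams: One traversal and one correctness proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly acyclic diagrams, due to Blondin, Cadilhac, Cui, Czerner, Esparza and Schulz, extend ordered binary decision diagrams to a class of possibly infinite languages. They are canonical, and they support top-down algorithms for the Boolean operations and for those preimages under fixed-length regular relations that are again weakly acyclic. We give a simpler proof of this result, with the same time bounds. Every operation is an instance of one five-line traversal, whose correctness rests on a pigeonhole argument and on one system of language equations. As a by-product, one further pass tests whether a preimage is weakly acyclic.

## 1 Introduction

Two features make ordered binary decision diagrams (OBDDs) convenient for symbolic verification [4]. Equal sets are stored as the same node, and operations are memoized recursions whose output is already minimal. Blondin et al. [3] showed that both features survive when nodes may carry self-loops. Their *weakly acyclic diagrams* (WADs) represent the languages of deterministic automata in which the only simple cycles are self-loops.

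Their main result is spread over Propositions 6, 7, 10 and 11 of [3]. We collect it in one statement, whose terms are defined in the following sections. We write $n_q$ for the number of nodes reachable from node $q$. Time bounds use the customary convention for hash tables: an access takes time linear in the length of the key.

**Theorem 1 ([3]).** *Consider tables of nodes maintained by the procedure* `make` *of Section 3.*

1. *A call to* `make` *takes time $O(|\Sigma|)$, and distinct nodes accept distinct languages. The languages that can be represented are exactly the weakly acyclic ones.*
2. *The node for the complement of $L(q)$ can be computed in time $O(|\Sigma| n_q)$, and those for $L(p)\cap L(q)$ and $L(p)\cup L(q)$ in time $O(|\Sigma| n_p n_q)$.*
3. *Given a transducer for a fixed-length relation $R$, the node for $\mathrm{Pre}_R(L(q))$ can be computed, provided that this language is weakly acyclic. The same holds for $\mathrm{Post}_R(L(q))$.*
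4. *If $p$ is a node over $\Sigma\times\Sigma$, and $L(p)$ and $L(q)$ are pre-compatible, then $\mathrm{Pre}_{L(p)}(L(q))$ is weakly acyclic and its node can be computed in time $O(|\Sigma|^2 n_p n_q)$.*

*In items 2–4, the computation is a top-down recursion that only creates nodes for residuals of its result.*

The proof in [3] reaches item 3 through a chain of structural facts. It shows that determinization and minimization preserve weak acyclicity, derives a characterization by residuals, and transfers it to the sets built by the algorithm. Canonicity is proved from a first counterexample and two auxiliary claims. Complement, intersection and item 4 each have their own algorithm, correctness proof and cost analysis.

We simplify this in three ways.

- A pigeonhole argument on the defining automaton replaces the structural chain. Neither minimal automata nor the master automaton of [3] are needed.
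- Canonicity follows by substituting the language of an existing node into the equations that define a new one.
- A single traversal converts *any* deterministic automaton with a weakly acyclic language into a node. It stores the self-loop symbol as the provisional result of each call, so one dictionary handles memoization, self-loops and longer cycles. The operations then reduce to textbook constructions.

The proof also covers the algorithms of [3] themselves, after one correction to the printed version of `make` (Remark 1 and Section 4.4).

*Related work.* The data structure, the procedure `make` and the idea of contracting a cycle when a successor is on the call stack all come from [3]. Our traversal abstracts their Algorithm 4, and its analysis keeps their distinction between finished and pending calls. We know of no other proof of Theorem 1.

Weakly acyclic languages are the $\mathcal R$-trivial languages studied by Brzozowski and Fich [6]. Krötzsch, Masopust and Thomazo [7, Thm. 7] established the nondeterministic characterization. The statement of our Lemma 1 is known: it underlies [7, Thm. 13] and [3, Prop. 9]. Our proof of it is a direct verification of the classical identity $(uv)^n u=(uv)^n$ of $\mathcal R$-trivial monoids [6, 8]. Specifying a language by equations on its residuals goes back at least to Brzozowski [5].

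Revuz [9] minimized acyclic automata bottom-up. Almeida and Zeitoun [1] extended this to automata whose strongly connected components are simple cycles (see also [2, Sect. 7]). These algorithms restrict the shape of the automaton, whereas the traversal below only restricts its language.

*Structure of the paper.* Section 2 proves the one fact we need about weakly acyclic languages. Section 3 treats tables and their canonicity. Section 4 presents the traversal, derives Theorem 1 and adds the test for weak acyclicity. Section 5 concludes.

## 2 Weakly acyclic languages

Fix a finite nonempty alphabet $\Sigma$. The *residual* of a language $L$ by a word $w$ is $L^w := \{z : wz\in L\}$. Deterministic finite automata (DFAs) are complete. In a DFA, $x\cdot w$ is the state reached from $x$ by reading $w$, and $L(x)$ is the language accepted from $x$. Thus $L(x\cdot w)=L(x)^w$. We call the initial state $x_0$.

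A nondeterministic finite automaton (NFA) with transition function $\delta$ is *weakly acyclic* if, whenever $q\in\delta(q,w)$, we have $\delta(q,a)=\{q\}$ for each letter $a$ of $w$. For a DFA, this says that all simple cycles are self-loops. A language is *weakly acyclic* if some weakly acyclic NFA accepts it.

Other automata for such a language may have long cycles, but the language does not change along them.

**Lemma 1.** *Let $\mathcal B$ be a DFA whose language $L$ is weakly acyclic. If two reachable states $x,y$ of $\mathcal B$ can reach each other, then $L(x)=L(y)$.*

*Proof.* Choose words with $x=x_0\cdot w$, $y=x\cdot u$ and $x=y\cdot v$. Let $\mathcal A$ be a weakly acyclic NFA for $L$ with $n$ states, and consider any run of $\mathcal A$ on $w(uv)^n$. It is in the same state $q$ after $w(uv)^i$ and after $w(uv)^j$, for some $0\le i<j\le n$. Hence each letter of $uv$ leads from $q$ to $q$ and nowhere else. So the run ends in $q$, and $\delta(q,u)=\{q\}$.

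Therefore $\mathcal A$ reaches the same set of states on $w(uv)^n$ and on $w(uv)^nu$, which gives
$$L(x)=L^{w(uv)^n}=L^{w(uv)^nu}=L(y). \qquad\square$$

## 3 A canonical table of nodes

A *table* is a finite list of *nodes*, which we identify with their positions in the list. Node $q$ has an *entry* $(s_q,f_q)$. The *flag* $f_q\in\{0,1\}$ tells whether $q$ is accepting. The tuple $s_q$ assigns to each letter either a node smaller than $q$ or the symbol $\mathsf{self}$.

For any tuple $s$, let $s[q]$ be the result of replacing $\mathsf{self}$ by $q$. We view the table as a DFA without an initial state, with transitions $q\cdot a:=s_q[q](a)$. Since $q\cdot a\le q$, every node accepts a weakly acyclic language. Appending a node does not affect the existing ones.

A table is *reduced* if distinct nodes accept distinct languages. We start from the reduced table with two nodes $q_\emptyset$ and $q_{\Sigma^*}$, whose tuples contain only $\mathsf{self}$ and whose flags are $0$ and $1$.

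A node appended with entry $(s,f)$ would accept a language $X$ satisfying
$$
\varepsilon\in X\iff f=1,
\qquad
X^a=\begin{cases}X&\text{if } s(a)=\mathsf{self},\\ L(s(a))&\text{otherwise,}\end{cases}
\qquad\text{for all } a\in\Sigma. \tag{1}
$$
These conditions determine membership in $X$ by induction on the length of words. So (1) has exactly one solution, which we call $L(s,f)$.

We say that node $q$ *fits* $(s,f)$ if $f_q=f$ and $s_q[q]=s[q]$. Algorithm 1 tries two candidates before it creates a node.

**Algorithm 1:** Finding or creating a node.

```
make(s, f):
1   if some node q has entry (s, f) then return q
2   q ← the largest node occurring in s
3   if q fits (s, f) then return q
4   append a node with entry (s, f) and return it
```

Line 2 is well defined, since Line 1 returns whenever $s$ contains only $\mathsf{self}$. With the entries kept in a hash table, a call takes time $O(|\Sigma|)$.

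**Proposition 1.** *On a reduced table,* `make`$(s,f)$ *returns a node accepting $L(s,f)$ and leaves the table reduced.*

*Proof.* Let $q$ be an existing node. For $X=L(q)$, the conditions (1) say that $f_q=f$ and that $L(q\cdot a)=L(s[q](a))$ for all $a$. In a reduced table, the latter means $q\cdot a=s[q](a)$. Thus
$$L(q)=L(s,f)\iff q\text{ fits }(s,f).$$
In particular, all three exits return a node accepting $L(s,f)$.

It remains to see that Line 4 is not reached if some node $q$ fits. If $q$ does not occur in $s$, then $s=s_q$, because $q$ does not occur in $s_q$ either. So Line 1 applies. If $q$ occurs in $s$, then it is the largest node there, because all nodes in $s$ are successors of $q$. So Line 3 applies. $\square$

Hence all tables are reduced from now on. Equality, emptiness and universality are each decided by comparing two nodes.

*Remark 1.* Line 6 of [3, Algorithm 1] differs from our Line 3. After the largest node $q$ of $s$ has been replaced by $\mathsf{self}$, it returns *whichever* node has the resulting entry. It should also check that this node is $q$. For example, over $\{a,b\}$ the entry $((\mathsf{self},q_\emptyset),1)$ defines $a^*$, but the unchecked lookup returns $q_{\Sigma^*}$. With the check, which we take to be intended, the two procedures coincide. The printed procedure appends a node only when ours does, so [3, Prop. 6] follows under either reading.

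## 4 Operations as a single traversal

### 4.1 From automata to nodes

Algorithm 2 explores a DFA $\mathcal B$, whose transitions may be computed on demand. The dictionary $M$ is global and initially empty, while the tuple $s$ is local to each call.

**Algorithm 2:** Converting a DFA into a node.

```
build(x):
1   if M[x] is undefined then
2       M[x] ← self
3       for a ∈ Σ do s(a) ← build(x·a)
4       M[x] ← make(s, 1 if x is accepting else 0)
5   return M[x]
```

Because of Line 2, the call `build`$(x_0)$ executes Lines 2–4 exactly once per reachable state. If there are $n$ such states, it terminates after evaluating $|\Sigma|n$ transitions and calling `make` $n$ times. This holds for every DFA.

**Proposition 2.** *If $L(\mathcal B)$ is weakly acyclic, then during* `build`$(x_0)$ *Line 4 always stores a node accepting $L(x)$.*

*Proof.* We use induction on the executions of Line 4, in chronological order. By Proposition 1, it suffices to check that $X=L(x)$ satisfies (1). The flag is right by definition. Let $a\in\Sigma$ and $y:=x\cdot a$, so that $X^a=L(y)$.

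- If $s(a)$ is a node, it was stored in $M[y]$ earlier. So $L(y)=L(s(a))$ by induction.
- If $s(a)=\mathsf{self}$, the call that explores $y$ is still in progress, and hence $y$ reaches $x$. So $L(y)=X$ by Lemma 1. $\square$

Every weakly acyclic language has a DFA, and hence can be represented. This completes item 1 of Theorem 1. Moreover, each node created accepts some $L(x)$, which is a residual of $L(\mathcal B)$. This yields the last sentence of the theorem, since for items 2–4 we will only choose $\mathcal B$.

*Example 1.* Let $a$ swap two rejecting states $x_0$ and $x_1$, and let $b$ send both to an accepting sink. This DFA has a cycle of length two and accepts $a^*b\Sigma^*$. The call for $x_1$ finds $M[x_0]=\mathsf{self}$ and creates a node $r$ with entry $((\mathsf{self},q_{\Sigma^*}),0)$. The call for $x_0$ then submits $((r,q_{\Sigma^*}),0)$. Node $r$ fits this entry and is returned.

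### 4.2 Boolean operations

For the complement of $L(q)$, let $\mathcal B$ consist of the nodes reachable from $q$, with their flags inverted. For intersection and union, let $\mathcal B$ be the product automaton. It starts in $(p,q)$, has transitions $(p',q')\cdot a:=(p'\cdot a,\,q'\cdot a)$, and combines the flags by $\land$ or $\lor$.

No transition increases a component, so these DFAs are weakly acyclic. They have $n_q$ and at most $n_pn_q$ reachable states, respectively, and a transition takes constant time. Proposition 2 gives item 2.

### 4.3 Fixed-length relations

A *transducer* is an NFA $\mathcal T$ over $\Sigma\times\Sigma$. It defines a *fixed-length relation* $R$, which relates words of equal length. Put
$$\mathrm{Pre}_R(L):=\{u : (u,v)\in R\text{ for some } v\in L\}.$$
The operation $\mathrm{Post}_R$ is $\mathrm{Pre}$ for the transducer with its two tracks exchanged, so it needs no separate treatment.

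Let $\mathcal T$ have transition function $\delta$ and initial state $p$, and let $q$ be a node. Define an NFA $\mathcal N$ whose states are pairs of a state of $\mathcal T$ and a node reachable from $q$. It starts in $(p,q)$, accepts when both components do, and has the transitions
$$(p',q')\xrightarrow{\,a\,}(p'',\,q'\cdot b)\qquad\text{for all } b\in\Sigma \text{ and } p''\in\delta(p',(a,b)).$$
A run of $\mathcal N$ on $u$ guesses a word $v$ of the same length, while running $\mathcal T$ on $(u,v)$ and the table on $v$. So $\mathcal N$ accepts $\mathrm{Pre}_R(L(q))$.

*The general case.* Let $\mathcal B$ be the subset automaton of $\mathcal N$. Its language is weakly acyclic by hypothesis, so Proposition 2 gives item 3. As in [3], exponentially many subsets may be explored.

*The pre-compatible case.* Pre-compatibility is the largest relation between weakly acyclic languages $K$ over $\Sigma\times\Sigma$ and $L$ over $\Sigma$ with the following property. For each $a$, at most one $b$ makes both $K^{(a,b)}$ and $L^b$ nonempty, and these two residuals are then pre-compatible.

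Let $\mathcal T$ be a table over $\Sigma\times\Sigma$, started in node $p$, and let $L(p)$ and $L(q)$ be pre-compatible. If either is empty, the result is $q_\emptyset$. Otherwise, remove from $\mathcal N$ all pairs in which a component accepts $\emptyset$. This preserves the language.

By induction along paths, the two languages of each pair that is still reachable are pre-compatible. So such a pair has at most one $a$-successor, which is found in time $O(|\Sigma|)$ by trying each $b$. Adding a rejecting sink for the missing transitions yields a DFA $\mathcal B$ with at most $n_pn_q+1$ states. No transition between pairs increases a component, so $\mathcal B$ is weakly acyclic. Proposition 2 gives item 4, and Theorem 1 is proved. $\square$

### 4.4 The original algorithms

The induction in Proposition 2 is unaffected by two variations.

- $M$ may initially map some states $y$ to nodes known to accept $L(y)$. This only saves work.
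- A call that executes Line 4 may erase $M[x]$ as it returns its value, which switches memoization off. The time bounds are then lost. The recursion still terminates, because nested executions of Lines 2–4 have distinct arguments.

Up to these variations, Algorithms 2–5 of [3] are `build` on the DFAs above. In their Algorithm 4, the marked sets are the states $x$ with $M[x]=\mathsf{self}$. Their Algorithms 2, 3 and 5 (the last on nonempty inputs) write $\mathsf{self}$ exactly when $x\cdot a=x$. In a weakly acyclic DFA, this is the only way to meet a call in progress. Their base cases are initial values of $M$. So these algorithms are correct and terminate, and with memoization they meet the bounds of Theorem 1.

### 4.5 Testing weak acyclicity

The hypothesis of item 3 can be checked after the computation, by one more pass over the transitions of $\mathcal B$.

**Proposition 3.** *Run Algorithm 2, without the variations above, on an arbitrary DFA $\mathcal B$. Then $L(\mathcal B)$ is weakly acyclic iff*
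$$M[x\cdot a]=M[x]\cdot a\qquad\text{for all reachable } x \text{ and all } a\in\Sigma.$$

*Proof.* If $L(\mathcal B)$ is weakly acyclic, both nodes accept $L(x)^a$ by Proposition 2. They are equal because the table is reduced.

Conversely, the equalities give $M[x_0\cdot w]=M[x_0]\cdot w$ for every word $w$. By Proposition 1, $M[x]$ is accepting iff $x$ is. Hence $L(\mathcal B)=L(M[x_0])$, which is weakly acyclic. $\square$

Seven experiments in [3, Sect. 6] are left inconclusive because a cycle was contracted in a preimage not known to be weakly acyclic. Proposition 3 decides whether such a step returned the right node. We have not rerun these experiments.

## 5 Conclusion

The canonicity of WADs and the correctness of their operations both come down to checking that a language solves the equations (1). For `make`, the check is a comparison of tuples. For `build`, it is an induction whose only nontrivial case is Lemma 1. To add a further operation with a weakly acyclic result, it suffices to describe any DFA for that result. The encodings of infinite-state systems in [3] are a separate matter, which we have not revisited.

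## References

1. J. Almeida, M. Zeitoun. Description and analysis of a bottom-up DFA minimization algorithm. *Information Processing Letters* 107(2), 52–59, 2008.
2. J. Berstel, L. Boasson, O. Carton, I. Fagnot. Minimization of automata. arXiv:1010.5318, 2010.
3. M. Blondin, M. Cadilhac, X.-Y. Cui, P. Czerner, J. Esparza, J. Schulz. Weakly acyclic diagrams: A data structure for infinite-state symbolic verification. arXiv:2411.17250, 2024.
4. R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35(8), 677–691, 1986.
5. J. A. Brzozowski. Derivatives of regular expressions. *Journal of the ACM* 11(4), 481–494, 1964.
6. J. A. Brzozowski, F. E. Fich. Languages of $\mathcal R$-trivial monoids. *Journal of Computer and System Sciences* 20(1), 32–49, 1980.
7. M. Krötzsch, T. Masopust, M. Thomazo. Complexity of universality and related problems for partially ordered NFAs. *Information and Computation* 255, 177–192, 2017. arXiv:1609.03460.
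8. J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.
9. D. Revuz. Minimisation of acyclic deterministic automata in linear time. *Theoretical Computer Science* 92(1), 181–189, 1992.
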